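# On the Rate of Convergence of the Gaussian Mixture Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian Mixture Filter built from a bank of Extended Kalman Filters is known to converge weakly to the exact posterior at each fixed time. We introduce a deterministic filter of this type, the Lattice Gaussian Mixture Filter, which converges in total variation under the same assumptions. We then determine its rate when only $d$ state coordinates enter the model nonlinearly. For this we assume Lipschitz model functions with bounded second derivatives (range-type singularities of the measurement are allowed), uniformly non-degenerate Gaussian mixture noises, and a detectability condition. With $M$ components, the expected total variation error is $O(M^{-2/d})$ up to logarithmic factors, uniformly in time. Compactness, mixing and filter stability are not assumed. No Gaussian mixture method has a better exponent over this class of systems. For linear dynamics and measurement functions with $\beta\ge2$ bounded derivatives, a modified update attains the exponent $\beta/d$, which is optimal in the same sense.**

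***Index Terms*—Convergence rate, Extended Kalman Filter, Filter banks, Gaussian mixture, Total variation**

## I. Introduction

We study how accurately a finite bank of Kalman filters can represent the posterior of the system

$$x_k=f_{k-1}(x_{k-1})+w_{k-1},\qquad y_k=h_k(x_k)+v_k,\qquad k\ge1. \tag{1}$$

The state is $x=(x^{(1)},x^{(2)})\in\mathbb R^d\times\mathbb R^{n-d}$, where $1\le d\le n$, and

$$f_k(x)=\bar f_k(x^{(1)})+F_kx,\qquad h_k(x)=\bar h_k(x^{(1)})+\bar H_kx .$$

The variables $x_0,w_0,w_1,\dots,v_1,v_2,\dots$ are independent finite Gaussian mixtures (GMs). The components of $x_0$ and $v_k$ have positive definite covariances.

Let $\pi_k^-$ (prior) and $\pi_k$ (posterior) be the densities of $x_k$ given $y_{1:k-1}$ and $y_{1:k}$. They satisfy

$$\pi_k^-(x)=\int q_k(x',x)\pi_{k-1}(x')\,dx',\qquad \pi_k\propto g_k\pi_k^-,$$

where $q_k(x',x)=p_{w_{k-1}}(x-f_{k-1}(x'))$ and $g_k(x)=p_{v_k}(y_k-h_k(x))$. If $w_{k-1}$ has no density, the first relation is read in terms of measures. We put $g_0=1$ and $\pi_0^-=p_{x_0}$. Errors are measured in the $L^1$ norm $\|\cdot\|_1$, which gives twice the total variation distance.

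The Gaussian Mixture Filter (GMF) splits the prior into narrow Gaussians and applies an Extended Kalman Filter (EKF) to each. The method and its qualitative justification go back to [2]–[4]. Ali-Löytty [1] introduced the Box Gaussian Mixture Filter (BGMF), which splits only the $d$ nonlinear coordinates. The main result of [1] is that, for linear dynamics, GMF and BGMF converge weakly to $\pi_k$ at each fixed $k$. No rate is given there.

Several later results are related. Crisan and Li [5] prove rates for a randomized continuous-time mixture filter, for test functions on a finite horizon. Raihan and Chakravorty [6] obtain time-uniform weak convergence of a mixture filter, assuming exponential forgetting and an adequate Kalman update. Quantization filters with $M$ points reach the rates $M^{-1/n}$ [7] and $M^{-2/n}$ [8], for regular test functions on a finite horizon. Time-uniform approximations of other kinds are known under mixing [9] or through truncation [10], [11]. Del Moral and Gerber [12] bound the time-uniform error of a single linearized Kalman filter in terms of the distance of the model from an affine one.

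This paper introduces the Lattice Gaussian Mixture Filter (LGMF). It keeps the bank of EKFs and changes the splitting and reduction steps. The assumptions (A0)–(A3) are listed in Section III, and the contributions are the following.

1. Under the assumptions (A0) of [1], LGMF converges in total variation for every measurement sequence (Theorem 5). The box splitting of [1] does not have this property (Theorem 14).
2. Under the smoothness, non-degeneracy and detectability assumptions (A1)–(A3), which allow nonlinear dynamics, the output $p_k$ of LGMF with at most $M$ components satisfies
$$\sup_{k\ge0}\mathrm E\|p_k-\pi_k\|_1\le CM^{-2/d}(\ln M)^{5+8n/d} \tag{2}$$
for all large $M$. This is the main result (Theorem 6). The work per step is $M$ times a power of $\ln M$.
3. The exponent $2/d$ is the best possible over this class, for all GM approximations (Theorem 13). If in addition the dynamics is linear and $\bar h_k$ has $\beta$ bounded derivatives, the best exponent is $\beta/d$, and it too is attained uniformly in time (Theorems 12 and 13).

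Several tools are borrowed. Splitting by Gaussian deconvolution is used with random nodes in [13], [14], and fixed grids of components are used in [15]. The lattice estimates and higher-order weights follow the ideas of Gaussian quasi-interpolation [16]; see [17] for high-order approximation by positive mixtures. The use of relative errors is in the spirit of the Hilbert metric method [9]. The two-copy inequality comes from [18]–[20], and the lower bound is a metric entropy argument in the manner of [21]. The main new step is to show that, on a moving region, one cycle of the EKF bank equals an exact Bayes cycle times a factor close to one. Passing to an infinite horizon then costs only a power of a logarithm.

Section II develops the lattice approximation of a GM, and Section III gives the algorithm. Section IV contains the convergence results. Section V treats smoother measurement functions, and Section VI gives the lower bounds.

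## II. Gaussian Mixtures on a Lattice

We write $\mathcal N^\mu_\Sigma$ for the Gaussian density with mean $\mu$ and covariance $\Sigma>0$, and $p(B)=\int_Bp$. Intermediate mixtures have nonnegative weights that need not sum to one. The letter $C$ denotes positive constants that may change from line to line.

Two elementary facts are used repeatedly. For nonzero integrable $u,v\ge0$,

$$\Big\|\frac u{\|u\|_1}-\frac v{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}. \tag{3}$$

For $\Sigma\le S$,

$$\mathcal N^\mu_\Sigma\big(\{x:\|S^{-1/2}(x-\mu)\|>b\}\big)\le2^{n/2}e^{-b^2/4}. \tag{4}$$

*Lemma 1 (Product of two Gaussians, [1, Thm. 25]):* If $\Sigma,R>0$ and $\Sigma^+=(\Sigma^{-1}+H^TR^{-1}H)^{-1}$, then

$$\mathcal N^\mu_\Sigma(x)\,\mathcal N^{Hx}_R(y)=\mathcal N^{\mu+\Sigma^+H^TR^{-1}(y-H\mu)}_{\Sigma^+}(x)\,\mathcal N^{H\mu}_{H\Sigma H^T+R}(y).$$

*Lemma 2 (Lattice sums):* Let $\ell\ge1$, $I/2\le T\le I$ and $0<b\le\infty$. Let $P$ be a polynomial, and let $t$ range over any translate of $\ell^{-1}\mathbb Z^n$. Then

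$$\ell^{-n}\sum_{\|t\|\le b}P(t)\mathcal N^0_T(t)=\int P\,\mathcal N^0_T+O\big(e^{-\ell^2}+e^{-b^2/8}\big).$$

The constant depends only on $n$ and on bounds for the degree and coefficients of $P$.

*Proof:* The Fourier transform of $P\mathcal N^0_T$ at $2\pi\ell j$ has modulus at most $C(1+\ell\|j\|)^{\deg P}e^{-\pi^2\ell^2\|j\|^2}$. The sum of these bounds over $j\in\mathbb Z^n\setminus\{0\}$ is $O(e^{-\ell^2})$, so Poisson summation gives the case $b=\infty$. The same argument gives $\ell^{-n}\sum_t\mathcal N^0_{2T}(t)\le C$. The terms with $\|t\|>b$ are then controlled by $|P(t)|\mathcal N^0_T(t)\le Ce^{-\|t\|^2/8}\mathcal N^0_{2T}(t)$. □

*Definition 3 (Lattice approximation):* Let $p=\sum_i\alpha_i\mathcal N^{\mu_i}_{\Sigma_i}$, and let $0<S\le I/32$ satisfy $2S\le\Sigma_i$ for all $i$. Given a center $c$ and $\ell\ge1$, put $\Gamma=c+\ell^{-1}S^{1/2}\mathbb Z^n$ and $V=\ell^{-n}\sqrt{\det S}$. Define

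$$\mathcal L_Sp=\sum_{z\in\Gamma,\ \|z-c\|\le2\ell}a_z\mathcal N^z_S,\qquad a_z=V\sum_i\alpha_i\mathcal N^{\mu_i}_{\Sigma_i-S}(z).$$

The ball $\|z-c\|\le2\ell$ is called the gate.

*Theorem 4 (Error of the lattice approximation):* With $C$ depending only on $n$:

(a) $\mathcal L_Sp\le(1+Ce^{-\ell^2})p$ everywhere.

(b) If $\|x-c\|\le\ell$ and $\|S\Sigma_i^{-1}(\mu_i-x)\|\le\ell/2$ for all $i$, then $\mathcal L_Sp(x)\ge(1-Ce^{-\ell^2})p(x)$.

(c) $\|\mathcal L_Sp-p\|_1\le Ce^{-\ell^2}\|p\|_1+C\,p(\{\|x-c\|>\ell\})$.

*Proof:* Lemma 1 gives

$$\mathcal N^\mu_{\Sigma-S}(z)\,\mathcal N^z_S(x)=\mathcal N^\mu_\Sigma(x)\,\mathcal N^{x+S\Sigma^{-1}(\mu-x)}_{S-S\Sigma^{-1}S}(z). \tag{5}$$

When $2S\le\Sigma$, the last covariance lies between $S/2$ and $S$. Apply Lemma 2 with $P=1$ in the variable $S^{-1/2}z$. It shows that the full sum $p^*=\sum_{z\in\Gamma}a_z\mathcal N^z_S$ equals $(1+O(e^{-\ell^2}))p$ everywhere. This proves (a).

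In (b), the gate contains every node within $\ell/2$ of the mean of the last factor in (5). Since $S\le I/32$, Lemma 2 applies with $b=\sqrt8\,\ell$.

For (c), each discarded Gaussian has at least half of its mass in $\{\|x-c\|>\ell\}$. Hence $\|p^*-\mathcal L_Sp\|_1\le2p^*(\{\|x-c\|>\ell\})$. □

## III. Algorithm of the Lattice Gaussian Mixture Filter

The filter has an integer parameter $N\ge e^6$, and from now on

$$\ell=\ln N,\qquad \rho=\ell^2/N .$$

It also uses gate centers $c_0=0$ and $c_k=c_k(y_{1:k-1})$, which are measurable and independent of $N$. We refer to the following assumptions, in which $K\ge1$ does not depend on $k$.

- **(A0)** $\bar f_k=0$, $F_k$ is non-singular, and $\bar h_k$ is $C^2$ outside a finite set $\mathcal S_k$. These are the assumptions of [1]. The covariances of $w_k$ may be singular.
- **(A1)** $\|\bar H_k\|\le K$. The function $\bar h_k$ is $K$-Lipschitz and is $C^2$ outside a set $\mathcal S_k$ of at most $K$ points, with $\|\bar h_k''(t)\|\le K(1+1/\operatorname{dist}(t,\mathcal S_k))$.
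- **(A2)** $\bar f_k$ is $C^2$, and $\|\bar f_k'\|$, $\|\bar f_k''\|$, $\|F_k\|$ and $\dim y_k$ are at most $K$. Each of $x_0,w_k,v_k$ has at most $K$ components, with means of norm at most $K$ and covariances between $K^{-1}I$ and $KI$.
- **(A3)** For all $s\ge0$ and $L\ge1$,
$$\mathrm E\exp\Big(K^{-1}\sum_{j=s}^{s+L-1}\|x_j-c_j\|^2\Big)\le e^{KL}.$$

Assumption (A1) includes ranges to base stations. Assumption (A3) is the detectability condition: it asks for a crude predictor whose error does not grow. For constant $F$ and $\bar H$, and under (A2), Appendix B gives such a predictor in each of these cases:

- $F$ has spectral radius less than one and the $\bar f_k$ are uniformly bounded;
- $(F,\bar H)$ is detectable and the $\bar f_k,\bar h_k$ are uniformly bounded;
- the dynamics is linear and detectable from the purely linear rows of the measurement, while other rows may be ranges.

In the last two cases the state itself may be unstable.

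**Algorithm 1** Lattice Gaussian mixture filter

Start from $p_0^-=p_{x_0}$. For $k=0,1,\dots$, using the center $c_k$:

1. *Reduction:* $\tilde p_k=\mathcal L_{\tau_kI}\,p_k^-$.
2. *Splitting:* $\bar p_k=\mathcal L_{S_k}\tilde p_k=\sum_za_z\mathcal N^z_{S_k}$.
3. *Update:* compute $p_k$ from $\bar p_k$ by a bank of EKF updates.
4. *Prediction:* compute $p_{k+1}^-$ from $p_k$ by a bank of EKF predictions.

### A. Reduction and splitting, Steps 1 and 2

Let $\lambda_k$ be the smallest eigenvalue among the covariances of $p_k^-$. We take $\tau_k=\min(\ell^{-2},\lambda_k/2)$ and

$$S_k=\operatorname{diag}\big(\min(N^{-2},\tau_k/2)I_d,\ \min(\ell^{-4},\tau_k/2)I_{n-d}\big).$$

If the covariances of $x_0$ and of the process noise are bounded below, as in (A2), then so is $\lambda_k$. For large $N$ we then have

$$\tau_k=\ell^{-2},\qquad S_k=S:=\operatorname{diag}(N^{-2}I_d,\ \ell^{-4}I_{n-d}). \tag{6}$$

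In that case $\tilde p_k$ has $O(\ell^{3n})$ components and $\bar p_k$ has $O(N^d\ell^{4n-2d})$. Apart from computing $c_k$, one cycle takes $O(N^d\ell^{7n-2d})$ arithmetic operations and function evaluations.

### B. Update, Step 3

Let $H_z=h_k'(z)$, or $H_z=\bar H_k$ if $z^{(1)}\in\mathcal S_k$. Put $g_{k,z}(x)=p_{v_k}(y_k-h_k(z)-H_z(x-z))$ for $k\ge1$, and $g_{0,z}=1$. Define

$$u_k=\sum_za_z\,g_{k,z}\,\mathcal N^z_{S_k},\qquad p_k=u_k/\|u_k\|_1 .$$

Write $p_{v_k}=\sum_j\nu_j\mathcal N^{\bar v_j}_{R_j}$. By Lemma 1, $p_k$ is a GM. Its component $(z,j)$ has weight proportional to $a_z\nu_j\mathcal N^{h_k(z)+\bar v_j}_{H_zS_kH_z^T+R_j}(y_k)$, and its covariance and mean are

$$\Sigma_{z,j}=(S_k^{-1}+H_z^TR_j^{-1}H_z)^{-1},\qquad \mu_{z,j}=z+\Sigma_{z,j}H_z^TR_j^{-1}(y_k-h_k(z)-\bar v_j). \tag{7}$$

### C. Prediction, Step 4

A component $\mathcal N^\mu_\Sigma$ of $p_k$ and a component of $w_k$ with mean $\bar w$ and covariance $Q$ produce one component of $p_{k+1}^-$. Its mean is $f_k(\mu)+\bar w$, its covariance is $f_k'(\mu)\Sigma f_k'(\mu)^T+Q$, and its weight is the product of the two weights.

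## IV. Convergence Results of LGMF

*Theorem 5 (Convergence at a fixed time):* Assume (A0). For every $k$, every $y_{1:k}$ and any choice of centers, $\|p_k-\pi_k\|_1\to0$ as $N\to\infty$.

If (A1) also holds, then $\|p_k-\pi_k\|_1=O(\ell^5N^{-2})$ and $p_k$ has $O(N^n\ell^{2n})$ components. The count is $O(N^d\ell^{4n-2d})$ if the process noise covariances are positive definite. Here the constants may depend on the model, the centers, $k$ and $y_{1:k}$.

*Theorem 6 (Time-uniform rate):* Assume (A1)–(A3). There are $C$ and $N_0$, depending only on $n$ and $K$, such that for $N\ge N_0$ every $p_k$ has at most $CN^d\ell^{4n-2d}$ components and

$$\sup_{k\ge0}\mathrm E\|p_k-\pi_k\|_1\le C\,\frac{(\ln N)^9}{N^2}.$$

Choosing the largest $N$ allowed by a budget of $M$ components gives (2). Both proofs use the next lemma.

*Lemma 7 (Linearization error):* Assume (A1), and put

$$b_k(x)=\rho^2\Big(1+\frac1{\rho+\operatorname{dist}(x^{(1)},\mathcal S_k)}\Big),$$

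so that $\rho^2\le b_k\le2\rho$. If $\|x^{(1)}-z^{(1)}\|\le\rho$, then

$$\|h_k(x)-h_k(z)-H_z(x-z)\|\le Cb_k(x).$$

If $x$ is random and $x^{(1)}$ has a density bounded by $C'$, then $\mathrm Eb_k(x)\le C(1+C')\rho^2\ell$.

*Proof:* The linear part of $h_k$ cancels. Let $t=\operatorname{dist}(x^{(1)},\mathcal S_k)$. If $t\ge2\rho$, the segment from $z^{(1)}$ to $x^{(1)}$ stays at distance at least $(\rho+t)/3$ from $\mathcal S_k$, and Taylor's theorem gives the bound. If $t<2\rho$, the Lipschitz property bounds the error by $2K\rho\le6K\rho^2/(\rho+t)$. The last claim follows from $\int_{\|\xi\|\le1}(\rho+\|\xi\|)^{-1}d\xi\le C\ln(1+1/\rho)\le C\ell$. □

### A. Convergence at a fixed time

*Proof of Theorem 5:* Let $e_k=\|p_k-\pi_k\|_1$ and $e_{-1}=0$. Step 4 is exact for linear dynamics, so $\|p_k^--\pi_k^-\|_1\le e_{k-1}$.

The likelihoods are bounded. Hence $\pi_k^-$ is at most a constant times the unconditional density of $x_k$, which is a non-degenerate GM. In particular $\pi_k^-$ has Gaussian tails and a bounded $x^{(1)}$-marginal. Two applications of Theorem 4(c) give

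$$\|\bar p_k-\pi_k^-\|_1\le C(e_{k-1}+e^{-\ell^2/C}).$$

Let $m_k(x)$ be the largest value of $\min(1,\|h_k(x)-h_k(z)-H_z(x-z)\|)$ over the nodes with $\|z^{(1)}-x^{(1)}\|\le\rho$. Set it to zero if there is no such node or if $k=0$. Since $p_{v_k}$ is bounded and Lipschitz, (4) gives

$$\|u_k-g_k\bar p_k\|_1\le C\int m_k\bar p_k+Ce^{-\ell^4/4}.$$

Using (3) with $v=g_k\pi_k^-$, we obtain

$$e_k\le C\Big(e_{k-1}+e^{-\ell^2/C}+\int m_k\pi_k^-\Big).$$

We have $m_k(x)\to0$ whenever $x^{(1)}\notin\mathcal S_k$, so the integral tends to zero by dominated convergence. Under (A1) it is $O(\ell^5N^{-2})$ by Lemma 7. Induction on $k$ proves both error statements.

Under (A1), (7) and the non-singularity of $F_k$ give $\lambda_{k+1}\ge\lambda_{\min}(S_k)/C$. Also $\lambda_{\min}(S_k)\ge\min(N^{-2},\lambda_k/4)$. By induction $S_k\ge N^{-2}I/C$, so the gate contains $O((N\ell^2)^n)$ nodes. The count for positive definite noise follows from (6). □

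### B. Relative error of Step 4 (prediction)

In the rest of this section, (A1)–(A3) hold and $N$ is large. All constants and thresholds depend only on $n$ and $K$. By (A2), each density $p\in\{p_{w_k},p_{v_k}\}$ satisfies

$$e^{-C(1+\|t\|^2)}\le p(t)\le C,\qquad\|\nabla\ln p(t)\|\le C(1+\|t\|). \tag{8}$$

These bounds hold for each component and are preserved by convex combinations.

Let $B_k$ and $D_k$ be the closed balls around $c_k$ with radii $\ell$ and $3\ell$. Call a time $k\ge0$ *regular* if

$$\|y_k-h_k(c_k)\|\le4K\ell\quad\text{and}\quad\|c_{k+1}-f_k(c_k)\|\le4K\ell .$$

The first condition is omitted for $k=0$, and time $-1$ is regular by convention.

Regularity of $k$ is determined by $y_{1:k}$. Since $f_k$ and $h_k$ are $2K$-Lipschitz, it holds whenever $x_k\in B_k$, $x_{k+1}\in B_{k+1}$ and $\|w_k\|,\|v_k\|\le\ell$. Thus (A2) and (A3) give

$$\mathrm P(x_k\notin B_k)+\mathrm P(k\text{ is not regular})\le Ce^{-\ell^2/C}. \tag{9}$$

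Finally, let $U_\mu=\{x:\|S^{-1/2}(x-\mu)\|\le\ell^2\}$. On this set, $\|x-\mu\|\le1$ and $\|x^{(1)}-\mu^{(1)}\|\le\rho$.

*Lemma 8 (Prediction):* Let $k-1$ be regular. Then the components of $p_k^-$ have means within $C\ell$ of $c_k$ and covariances between $K^{-1}I$ and $CI$. In particular,

$$e^{-C\ell^2}\le p_k^-\le C\quad\text{on }D_k. \tag{10}$$

If $k\ge1$, then also $p_{k-1}(D_{k-1}^c)\le Ce^{-\ell^4/4}$ and

$$p_k^-(x)=(1+O(\vartheta))\int_{D_{k-1}}q_k(x',x)p_{k-1}(x')\,dx',\qquad x\in D_k, \tag{11}$$

with $\vartheta=\ell\rho^2$. For linear dynamics one may take $\vartheta=e^{-\ell^2}$.

*Proof:* The case $k=0$ follows from (A2), so let $k\ge1$. At a regular time the innovation in (7) is $O(\ell)$ and the gain is $O(\ell^{-4})$. Thus every component $\mathcal N^\mu_\Sigma$ of $p_{k-1}$ satisfies

$$\|\mu-c_{k-1}\|\le2\ell+1,\qquad\Sigma\le S. \tag{12}$$

Step 4 and regularity now give the claims about the components of $p_k^-$. Moreover $U_\mu\subset D_{k-1}$, and $\mathcal N^\mu_\Sigma(U_\mu^c)\le Ce^{-\ell^4/4}$ by (4). This bounds $p_{k-1}(D_{k-1}^c)$.

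Up to its weight, the contribution of this component to $p_k^-(x)$ is

$$\int\mathcal N^\mu_\Sigma(x')\,p_{w_{k-1}}\big(x-f_{k-1}(\mu)-f_{k-1}'(\mu)(x'-\mu)\big)\,dx' .$$

Let $x\in D_k$ and $x'\in U_\mu$. The argument of $p_{w_{k-1}}$ is $O(\ell)$ and differs from $x-f_{k-1}(x')$ by $O(\rho^2)$. By (8), the second factor equals $(1+O(\ell\rho^2))q_k(x',x)$. For linear dynamics it equals $q_k(x',x)$.

The regions $U_\mu^c$ contribute $O(e^{-\ell^4/4})$ to each side of (11). By (10), this is at most $e^{-\ell^2}p_k^-(x)$. □

### C. Relative error of Steps 1–3 (reduction, splitting and update)

*Lemma 9 (Bank of EKFs):* If $k-1$ and $k$ are regular, then

$$u_k\le(1+\delta_k)g_kp_k^-\ \text{ on }D_k,\qquad u_k\ge(1-\delta_k)g_kp_k^-\ \text{ on }B_k, \tag{13}$$

where $\delta_k(x)=C\ell\,b_k(x)$ and $b_0=\rho^2$.

*Proof:* Let $x\in B_k$. The shift appearing in Theorem 4(b) is $O(\ell^{-1})$ in Step 1, by Lemma 8. In Step 2 it is at most $3\ell^{-1}$. Therefore $\bar p_k\ge(1-Ce^{-\ell^2})p_k^-$ on $B_k$. By Theorem 4(a), $\bar p_k\le(1+Ce^{-\ell^2})p_k^-$ everywhere, and so $\sum_za_z\le2$.

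Now let $x\in D_k$. Then $\|y_k-h_k(x)\|\le C\ell$. For nodes with $x\in U_z$, Lemma 7 and (8) give $g_{k,z}(x)=(1+O(\ell b_k(x)))g_k(x)$. For all other nodes, $\mathcal N^z_S(x)\le N^ne^{-\ell^4/2}$, and both likelihoods are bounded. Hence

$$|u_k-g_k\bar p_k|\le C\ell b_k\,g_k\bar p_k+Ce^{-\ell^4/4}\quad\text{on }D_k .$$

This is trivial for $k=0$. By (8) and (10), $g_kp_k^-\ge e^{-C\ell^2}$ on $D_k$, so the last term is at most $e^{-\ell^2}g_kp_k^-$. Since $e^{-\ell^2}\le\ell b_k$, (13) follows. □

### D. Accumulation of errors over time

The next result is stated so that it can be reused in Section V.

*Theorem 10 (Accumulation of relative errors):* Assume (A1)–(A3). Consider a filter with $p_0^-=p_{x_0}$ and $p_k\propto u_k>0$ that satisfies the conclusions of Lemma 8. Suppose that (13) holds whenever $k-1$ and $k$ are regular, with non-random functions $\delta_k$ such that $\vartheta\le\delta_k\le\ell^{-4}$. Then, for large $N$,

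$$\sup_k\mathrm E\|p_k-\pi_k\|_1\le C\ell^3\sup_j\mathrm E\delta_j(x_j)+Ce^{-\ell^2/C}.$$

*Proof:* Fix $k$, and put $L=\lceil\ell^3\rceil$ and $s=\max(0,k-L)$. Let $\mathcal G_0$ be the event that all of $s-1,\dots,k$ are regular. By (9), $\mathrm P(\mathcal G_0^c)\le Ce^{-\ell^2/C}$.

*1) Representation on paths.* On $\mathcal G_0$, let $r_j=0$ outside $D_j$, and on $D_j$ let

$$r_s=\frac{u_s}{g_sp_s^-},\qquad r_j(x)=\frac{u_j(x)}{g_j(x)\int_{D_{j-1}}q_j(x',x)p_{j-1}(x')\,dx'}\quad(s<j\le k).$$

By (11) and (13),

$$0\le r_j\le1+C\delta_j\ \text{ everywhere},\qquad r_j\ge1-C\delta_j\ \text{ on }B_j. \tag{14}$$

For a path $\xi=(\xi_s,\dots,\xi_k)$ put

$$W(\xi)=g_s(\xi_s)\prod_{j=s+1}^kq_j(\xi_{j-1},\xi_j)g_j(\xi_j),\qquad r(\xi)=\prod_{j=s}^kr_j(\xi_j).$$

Define three probability densities on paths:

$$\Pi\propto\pi_s^-(\xi_s)W,\qquad\Pi'\propto\pi_s^-(\xi_s)Wr,\qquad\Pi''\propto p_s^-(\xi_s)Wr .$$

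The first is the conditional density of $(x_s,\dots,x_k)$ given $y_{1:k}$, so its last marginal is $\pi_k$. By induction on $j$ and the definition of $r_j$, the last marginal of $\Pi''$ is $p_k$ conditioned on $D_k$. By Lemma 8, that marginal is within $Ce^{-\ell^4/4}$ of $p_k$ in $L^1$.

*2) Comparison of $\Pi$ and $\Pi'$.* Since $(L+1)\ell^{-4}\to0$, (14) gives $0\le r\le2$ and

$$|r(\xi)-1|\le\Delta(\xi):=\sum_{j=s}^k\big(C\delta_j(\xi_j)+\mathbf 1\{\xi_j\notin B_j\}\big).$$

Let $\eta=\int\Delta\,\Pi$, which is also defined outside $\mathcal G_0$. On $\mathcal G_0$, (3) gives $\|\Pi'-\Pi\|_1\le2\eta$. The tower property and (9) give

$$\mathrm E\eta=\mathrm E\Delta(x_s,\dots,x_k)\le C\ell^3\sup_j\mathrm E\delta_j(x_j)+Ce^{-\ell^2/C}. \tag{15}$$

If $s=0$, then $\Pi'=\Pi''$ and the proof is complete. Assume from now on that $s\ge1$, so that $k-s=L$.

*3) Domination by $\Pi$.* Let

$$\mathcal G=\mathcal G_0\cap\{\eta\le1/2\}\cap\{\pi_{s-1}(B_{s-1})\ge1/2\}.$$

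Markov's inequality and (9) give $\mathrm P(\mathcal G^c)\le2\mathrm E\eta+Ce^{-\ell^2/C}$.

On $\mathcal G$ we have $\int r\,\Pi\ge1/2$, and hence $\Pi'\le4\Pi$. By (8) and the regularity of $s-1$, we have $q_s\ge e^{-C\ell^2}$ on $B_{s-1}\times D_s$. Hence $e^{-C\ell^2}\le\pi_s^-\le C$ on $D_s$. By (10), $p_s^-$ obeys the same bounds. Both $\Pi'$ and $\Pi''$ vanish unless $\xi_s\in D_s$, so

$$\Pi'+\Pi''\le e^{C\ell^2}\,\Pi\quad\text{on }\mathcal G. \tag{16}$$

*4) Comparison of the last marginals of $\Pi'$ and $\Pi''$.* Put

$$J_j(\xi)=\|\xi_{j-1}-c_{j-1}\|^2+\|\xi_j-f_{j-1}(\xi_{j-1})\|^2,\qquad\mathcal B=\Big\{\xi:\sum_{j=s+1}^kJ_j(\xi)>AL\Big\}.$$

On the true path, $J_j=\|x_{j-1}-c_{j-1}\|^2+\|w_{j-1}\|^2$. The $w_j$ are independent and satisfy $\mathrm Ee^{\|w_j\|^2/C}\le C$. Together with (A3), the exponential Markov inequality therefore gives a constant $A$ such that

$$\mathrm E\,\Pi(\mathcal B)=\mathrm P\big((x_s,\dots,x_k)\in\mathcal B\big)\le2e^{-L}. \tag{17}$$

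If $\xi,\zeta\notin\mathcal B$, then at least $L/2$ indices $j$ satisfy both $J_j(\xi)\le4A$ and $J_j(\zeta)\le4A$. For such an index, $\|\xi_{j-1}-\zeta_{j-1}\|\le4\sqrt A$. So $\zeta_j-f_{j-1}(\xi_{j-1})$ and $\xi_j-f_{j-1}(\zeta_{j-1})$ are bounded by a constant, and (8) gives

$$\gamma_j(\xi,\zeta):=\min\Big(1,\frac{q_j(\xi_{j-1},\zeta_j)\,q_j(\zeta_{j-1},\xi_j)}{q_j(\xi_{j-1},\xi_j)\,q_j(\zeta_{j-1},\zeta_j)}\Big)\ge\frac1C. \tag{18}$$

Apply Lemma 15 (Appendix A) with $G_j=g_jr_j$. The last marginals of $\Pi'$ and $\Pi''$ differ in $L^1$ by at most $2\big(e^{-L/C}+\Pi'(\mathcal B)+\Pi''(\mathcal B)\big)$. With (16) and (17), we conclude that

$$\mathrm E\|p_k-\pi_k\|_1\le2\mathrm P(\mathcal G^c)+2\mathrm E\eta+Ce^{-\ell^4/4}+2e^{-L/C}+4e^{C\ell^2-L}.$$

The claim follows from (15) and $L\ge\ell^3$. □

*Proof of Theorem 6:* The functions of Lemma 9 satisfy $\vartheta\le\delta_k\le C\ell^3/N\le\ell^{-4}$. By (A2), $x_k^{(1)}$ has a density bounded uniformly in $k$. Lemma 7 then gives $\mathrm E\delta_k(x_k)\le C\ell^6N^{-2}$. Apply Theorem 10, noting that $e^{-\ell^2/C}$ decays faster than every power of $N$. The component count follows from (6). □

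*Corollary 11 (Conditional mean):* Under (A1)–(A3) and for large $N$, the mean $\hat x_k$ of $p_k$ satisfies

$$\sup_k\mathrm E\|\hat x_k-\mathrm E(x_k\mid y_{1:k})\|\le C\ell^{10}N^{-2}.$$

*Proof:* The error is at most $3\ell\|p_k-\pi_k\|_1+\int_{D_k^c}\|x-c_k\|(p_k+\pi_k)$. By (9) and Lemma 8, $\mathrm E(p_k+\pi_k)(D_k^c)\le Ce^{-\ell^2/C}$. By (7), (A2) and (A3), $\mathrm E\int\|x-c_k\|^2(p_k+\pi_k)\le C\ell^2$. Now use the Cauchy–Schwarz inequality and Theorem 6. □

## V. Smoother Measurement Functions

In this section we assume (A2), (A3), $\bar f_k=0$ and $\|\bar H_k\|\le K$. We also assume that $\bar h_k\in C^\beta$ for an integer $\beta\ge2$, with derivatives of orders $1,\dots,\beta$ bounded by $K$. Constants may now depend on $\beta$ as well. We keep Steps 1 and 4, take $N$ large enough for (6), and replace Steps 2 and 3 as follows.

Let $\varphi=g_k\tilde p_k$, and let $\bar H_2$ consist of the last $n-d$ columns of $\bar H_k$. By Lemma 1, a component $\alpha\mathcal N^\mu_{\ell^{-2}I}$ of $\tilde p_k$ and a component $\nu\mathcal N^{\bar v}_R$ of $p_{v_k}$ contribute the term $\psi(x^{(1)})\mathcal N^{m(x^{(1)})}_T(x^{(2)})$ to $\varphi$. With $e(t)=y_k-h_k(t,\mu^{(2)})-\bar v$, its parameters are

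$$T=(\ell^2I+\bar H_2^TR^{-1}\bar H_2)^{-1},\qquad m(t)=\mu^{(2)}+T\bar H_2^TR^{-1}e(t),$$

$$\psi(t)=\alpha\nu\,\mathcal N^{\mu^{(1)}}_{\ell^{-2}I}(t)\,\mathcal N^0_{R+\ell^{-2}\bar H_2\bar H_2^T}(e(t)).$$

At $k=0$ the measurement terms are absent. For large $N$ we have $T\ge\ell^{-2}I/2$. Let $\varphi^\circ$ be obtained from $\varphi$ by changing the covariance $T$ to $T-\ell^{-4}I$ in each term, keeping $m$ and $\psi$. If $d=n$, then $\varphi^\circ=\varphi$.

Choose numbers $\kappa_i$, $i\in\{0,\dots,\beta-1\}^d$, such that

$$\sum_i\kappa_i\int P(t+i)\mathcal N^0_I(t)\,dt=P(0) \tag{19}$$

for every polynomial $P$ of degree less than $\beta$ in each variable. They exist because Gaussian convolution is a bijection of this polynomial space, and evaluations on the grid span its dual. Taking $P=1$ gives $\sum_i\kappa_i=1$.

With $\Gamma$ and $V$ as in Definition 3, put

$$a_z=V\max\Big(\sum_i\kappa_i\,\varphi^\circ(z^{(1)}+i/N,\,z^{(2)}),\ \tfrac12\varphi^\circ(z)\Big)>0. \tag{20}$$

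The new update is $u_k=\sum_{z\in\Gamma,\,\|z-c_k\|\le2\ell}a_z\mathcal N^z_S$, and $p_k=u_k/\|u_k\|_1$.

*Theorem 12 (Time-uniform rate of order $\beta$):* Under the assumptions of this section and for large $N$, this filter has at most $CN^d\ell^{4n-2d}$ components, and

$$\sup_k\mathrm E\|p_k-\pi_k\|_1\le C\ell^{5\beta+3}N^{-\beta}.$$

*Proof:* Property (12) holds by construction, so Lemma 8 holds with $\vartheta=e^{-\ell^2}$. By Theorem 10, it suffices to prove (13) with $\delta_k=C(\ell^5/N)^\beta$. Let $k-1$ and $k$ be regular.

On the ball $\|x-c_k\|\le4\ell$ we have $\|e(x^{(1)})\|\le C\ell$. The formulas above then show that the logarithm of each term of $\varphi^\circ$ has derivatives of orders $1,\dots,\beta$ bounded by $C\ell^3$. Summing over the terms, the $j$th derivative of $\varphi^\circ$ satisfies

$$\|\partial^j\varphi^\circ\|\le C\ell^{3j}\varphi^\circ,\qquad1\le j\le\beta, \tag{21}$$

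on this ball. For $\|z-c_k\|\le3\ell+2$, the first entry in (20) is therefore $(1+O(\ell^3/N))\varphi^\circ(z)$, and it attains the maximum.

Fix $x\in D_k$. Let $u^*(x)$ be the sum of $a_z\mathcal N^z_S(x)$ over all $z\in\Gamma$ with $\|z^{(1)}-x^{(1)}\|\le\rho$ and $\|z^{(2)}-x^{(2)}\|\le1$. Every other node has $\mathcal N^z_S(x)\le N^ne^{-\ell^4/2}$. Since $\varphi^\circ\le C\ell^n$, the weights in the gate sum to at most $C\ell^{2n}$. Thus

$$u_k\le u^*+e^{-\ell^4/4}\ \text{ on }D_k,\qquad u_k\ge u^*\ \text{ on }B_k. \tag{22}$$

We first sum over $z^{(1)}$, with $z^{(2)}$ fixed. By (21) and Taylor's theorem, for $\|t\|\le2\ell^2$,

$$\frac{\varphi^\circ(x^{(1)}+t/N,\,z^{(2)})}{\varphi^\circ(x^{(1)},z^{(2)})}=P(t)+O\big((\ell^5/N)^\beta\big).$$

Here $P$ has degree less than $\beta$, bounded coefficients, and $P(0)=1$. The variable $t=N(z^{(1)}-x^{(1)})$ runs over the points of a translate of $\ell^{-1}\mathbb Z^d$ with $\|t\|\le\ell^2$. Lemma 2 and (19) therefore give

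$$u^*(x)=\big(1+O((\ell^5/N)^\beta)\big)\,\ell^{-3(n-d)}\sum_{\|z^{(2)}-x^{(2)}\|\le1}\varphi^\circ(x^{(1)},z^{(2)})\,\mathcal N^{z^{(2)}}_{\ell^{-4}I}(x^{(2)}).$$

Next apply (5) to each term of $\varphi^\circ$. The shift $\ell^{-4}T^{-1}(m(x^{(1)})-x^{(2)})$ is $O(\ell^{-1})$, so the sum includes all nodes within $1/2$ of the shifted mean. Lemma 2, with $b=\ell^2/2$ for the lower bound and $b=\infty$ for the upper bound, yields

$$u^*=\big(1+O((\ell^5/N)^\beta)\big)\,g_k\tilde p_k\quad\text{on }D_k .$$

As in Lemma 9, Theorem 4(a) and (b) compare $\tilde p_k$ with $p_k^-$, and the bound $g_kp_k^-\ge e^{-C\ell^2}$ absorbs the additive term in (22). This proves (13). □

## VI. Lower Bounds

### A. Arbitrary Gaussian mixtures

Theorems 6 and 12 give the rates $M^{-2/d}$ and $M^{-\beta/d}$, up to logarithms. We now show that neither exponent can be increased, even if all mixture parameters are optimized after the measurement is seen.

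*Theorem 13 (Optimality of the exponents):* Let $\beta\ge2$ be an integer and $1\le d\le n$. Consider

$$x_k=\tfrac12x_{k-1}+w_{k-1},\qquad y_k=\bar h(x_k^{(1)})+v_k\in\mathbb R,$$

where $x_0,w_k,v_k$ are centered Gaussians with covariances $I$, $\frac34I$ and $1$. There is a compactly supported $\bar h\in C^\beta$ with the following property. For all large $M$, every GM probability density $p$ that has at most $M$ components and depends measurably on $y_1$ satisfies

$$\mathrm E\|p-\pi_1\|_1\ge C^{-1}M^{-\beta/d}(\ln M)^{-2-\beta/d}.$$

This system satisfies (A0)–(A3) and the assumptions of Section V.

*Proof:* Assumption (A3) holds with $c_k=0$ by Lemma 16, and the other assumptions are immediate. Marginalization preserves GMs and does not increase $L^1$ distances, so we may assume $n=d$.

*1) A random measurement function.* Take a nonzero smooth $\chi$ with $0\le\chi\le1$ and support in $(0,1)^d$. For $j\ge1$ and $i\in\{0,\dots,2^j-1\}^d$, let $\chi_{j,i}(t)=\chi(2^jt-i)$. With independent uniform signs $\theta_{j,i}$, put

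$$\bar h=\sum_j\varepsilon_j\sum_i\theta_{j,i}\chi_{j,i},\qquad\varepsilon_j=j^{-2}2^{-\beta j}.$$

For every choice of signs the series converges in $C^\beta$, and $|\bar h|\le1$. For $y\in[2,3]$, the unnormalized posterior is $\varphi_y(t)=\mathcal N^0_I(t)\mathcal N^0_1(y-\bar h(t))$. Its mass $Z_y$ is the density of $y_1$ at $y$, and $1/C\le Z_y\le1$.

Fix $y$ and $j$, and let $m=2^{jd}$. The map $\mathcal Tu=(\int\chi_{j,i}u)_i\in\mathbb R^m$ satisfies $\|\mathcal Tu\|_1\le\|u\|_1$. Condition on the signs at all scales other than $j$. The $i$th coordinate of $\mathcal T\varphi_y$ then depends only on $\theta_{j,i}$. Its two possible values differ by at least $\varepsilon_j/(C_0m)$, because $a\mapsto\mathcal N^0_1(y-a)$ has derivative bounded below by a positive constant on $[-1,1]$.

Put $\epsilon=\varepsilon_j/(16C_0)$ and fix $b\in\mathbb R^m$. The coordinates of $\mathcal T\varphi_y-b$ are conditionally independent, and each has modulus at least $8\epsilon/m$ with probability at least $1/2$. Hoeffding's inequality gives

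$$\mathrm P(\|\mathcal T\varphi_y-b\|_1<2\epsilon)\le e^{-m/8}. \tag{23}$$

*2) A net for the mixtures.* Each function $\sum_i\pm\chi_{j,i}$ is $C2^j$-Lipschitz. Coupling two Gaussians through one standard normal vector therefore gives

$$\|\mathcal T\mathcal N^\mu_\Sigma-\mathcal T\mathcal N^{\tilde\mu}_{\tilde\Sigma}\|_1\le C2^j\big(\|\mu-\tilde\mu\|+\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|\big).$$

Let $\Lambda$ be large. If $\|\Sigma^{1/2}\|>\Lambda$, the Gaussian gives the unit cube mass at most $C/\Lambda$, by projection on its leading eigenvector. The same bound holds if $\|\Sigma^{1/2}\|\le\Lambda$ and $\|\mu\|>\Lambda^2$, by Chebyshev's inequality.

Take $\Lambda=2C/\epsilon$ and discretize the remaining parameters. This shows that the images of single Gaussians have an $\epsilon/2$-net, containing $0$, with at most $e^{Cj}$ points. Now round the weights down to multiples of $\epsilon/(2M)$. For $M\le m$, the images of all $M$-component GMs of mass at most one then have an $\epsilon$-net with at most $e^{C_1Mj}$ points, where $C_1\ge1$.

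*3) Choice of the signs.* Let $M_j=\lfloor m/(16C_1j)\rfloor$. Call $y$ *approximable at scale $j$* if some $M_j$-component GM of mass at most one is at $L^1$ distance less than $\epsilon$ from $\varphi_y$. By (23) and a union bound, this has probability at most $e^{-m/16}$.

Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma now give one choice of signs such that, for all large $j$, the approximable $y\in[2,3]$ have Lebesgue measure at most $1/2$. For every other $y\in[2,3]$ and every GM density $p$ with at most $M_j$ components,

$$\|p-\pi_1\|_1=\|Z_yp-\varphi_y\|_1/Z_y\ge\epsilon .$$

The expected error is thus at least $\varepsilon_j/C$. Given a large $M$, take the least $j$ with $M_j\ge M$. Then $j\le C\ln M$ and $2^{jd}\le CM\ln M$, which proves the claim. □

### B. The box approximation

For the scalar prior $\mathcal N^0_1$, the box approximation [1, Def. 16] uses the intervals of length $1/N$ centered at $i/N$, $|i|<N^2$, and the two remaining half-lines. Each piece is replaced by a Gaussian with the same mass, mean and variance. The next result explains why a different splitting is needed.

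*Theorem 14 (Box splitting fails in total variation):* Let $n=d=1$, $\pi_1^-=\mathcal N^0_1$ and $h_1\in C^2$, and let $v_1$ be a non-degenerate Gaussian. Let $p^{\rm box}_N$ be the result of the box approximation followed by the bank of EKF updates. For every $y_1$,

$$\liminf_{N\to\infty}\|p^{\rm box}_N-\pi_1\|_1\ge e^{-\pi^2/6}>0.19 .$$

*Proof:* For $i/N$ in a bounded set, the prior is constant on the $i$th interval up to a factor $1+O(1/N)$. Hence the component parameters satisfy $N\mu_i-i\to0$ and $N^2\Sigma_i\to1/12$, uniformly on that set. The EKF gain is $O(N^{-2})$ there, so both limits survive the update.

The likelihood factors in the weights are bounded above, and they are bounded below for $|i|\le N$. So each updated weight is at most $C$ times its prior weight, and components with large $|i|/N$ carry uniformly small total mass. For the updated weights $\alpha_i$ and parameters $\mu_i,\Sigma_i$, it follows that

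$$\int\cos(2\pi Nx)\,p^{\rm box}_N(x)\,dx=\sum_i\alpha_i\cos(2\pi N\mu_i)\,e^{-2\pi^2N^2\Sigma_i}\longrightarrow e^{-\pi^2/6}.$$

The same integral against $\pi_1$ tends to zero by the Riemann–Lebesgue lemma. □

## VII. Conclusion

With lattice splitting and reduction, the bank of EKFs converges in total variation under the assumptions for which [1] gives weak convergence. Under (A1)–(A3), its expected error is $M^{-2/d}$ up to logarithms, uniformly in time, and no GM method has a better worst-case exponent. For linear dynamics and $C^\beta$ measurement functions with bounded derivatives, the corresponding exponent is $\beta/d$.

The results are asymptotic, and we have not optimized the constants or the powers of the logarithm. For singular process noise we prove only the fixed-time exponent $2/n$, with no claim of optimality. We also make no time-uniform claim for a constant-velocity model observed through ranges alone, for which we have not established (A3).

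## Appendix A. Two-Copy Inequality

This is a form of the argument in [18]–[20].

*Lemma 15:* Let $q_j>0$ be transition densities and let $G_j\ge0$ be bounded, for $s<j\le k$. Let $\Pi'$ and $\Pi''$ be probability densities of the form

$$\sigma(\xi_s)\prod_{j=s+1}^kq_j(\xi_{j-1},\xi_j)G_j(\xi_j),$$

with possibly different integrable functions $\sigma\ge0$. With $\gamma_j$ defined as in (18), their last marginals differ in $L^1$ by at most

$$2\iint\prod_{j=s+1}^k\big(1-\gamma_j(\xi,\zeta)\big)\,\Pi'(\xi)\Pi''(\zeta)\,d\xi\,d\zeta .$$

*Proof:* The kernel

$$\mathsf K_j(x,z;x',z')=q_j(x,x')\,q_j(z,z')\,G_j(x')\,G_j(z')$$

maps bounded antisymmetric functions of $(x',z')$ to bounded antisymmetric functions of $(x,z)$. The kernel

$$\gamma_j\mathsf K_j=G_j(x')G_j(z')\min\big(q_j(x,x')q_j(z,z'),\ q_j(x,z')q_j(z,x')\big)$$

is symmetric in $(x',z')$, so it annihilates such functions. Hence $\mathsf K_j$ and $(1-\gamma_j)\mathsf K_j$ act identically on them.

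Let $|\phi|\le1$. Start from the antisymmetric function $\phi(\xi_k)-\phi(\zeta_k)$ and replace the kernels one at a time, for $j=k,\dots,s+1$. This gives

$$\iint\big(\phi(\xi_k)-\phi(\zeta_k)\big)\Pi'\Pi''=\iint\big(\phi(\xi_k)-\phi(\zeta_k)\big)\prod_j(1-\gamma_j)\,\Pi'\Pi'' .$$

Take the supremum over $\phi$. □

## Appendix B. Verification of Detectability

*Lemma 16:* Assume (A2), $F_k=F$ and $\bar H_k=\bar H$. Suppose there is a matrix $G$ such that $F-G\bar H$ has spectral radius less than one and $\bar f_k-G\bar h_k$ is bounded uniformly in $k\ge1$. Then (A3) holds, after enlarging $K$, for

$$c_0=c_1=0,\qquad c_{k+1}=Fc_k+G(y_k-\bar Hc_k),\quad k\ge1 .$$

*Proof:* For $k\ge1$, the error $e_k=x_k-c_k$ satisfies

$$e_{k+1}=(F-G\bar H)e_k+(\bar f_k-G\bar h_k)(x_k^{(1)})+w_k-Gv_k .$$

Put $Y_0=1+\|x_0\|$ and $Y_j=1+\|w_{j-1}\|+\|v_{j-1}\|$, with $v_0=0$. These variables are independent, and $\mathrm Ee^{\lambda Y_j^2}\le2$ for some $\lambda>0$ and all $j$.

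For some $0<\theta<1$ we have $\|e_k\|\le C\sum_{j\le k}\theta^{k-j}Y_j$. The Cauchy–Schwarz inequality then gives $\|e_k\|^2\le C\sum_{j\le k}\theta^{k-j}Y_j^2$. So a sum of $L$ consecutive terms $\|e_k\|^2$ is at most $\sum_jt_jY_j^2$, with non-random coefficients satisfying $0\le t_j\le C$ and $\sum_jt_j\le CL$.

For $K\ge C/\lambda$, independence and Jensen's inequality bound the expectation in (A3) by $\prod_j2^{t_j/(\lambda K)}\le2^L\le e^{KL}$. □

The three cases in Section III correspond to $G=0$, to any stabilizing $G$, and to a stabilizing $G$ that uses only the linear rows of the measurement.
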